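# Single-sample sequential quadratic programming with upper-$\mathcal C^2$ objective: the complexity exponent grows with the number of inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential quadratic programming (SQP) with one sample per iteration for stochastic problems with a nonsmooth upper-$\mathcal C^2$ objective and smooth constraints. The existing SQP theory for this class requires the sampling variance to vanish. We show that this is unnecessary, and that the price of a fixed sample size is governed by the number $m$ of inequality constraints that can be active together. The method comes within $\varepsilon$ of an $\varepsilon$-KKT point in $\tilde O(\varepsilon^{-(m+4)})$ iterations, whatever the dimension and the number of equality constraints. With step sizes $k^{-a}$, $\frac{m+2}{m+4}<a\le1$, all its accumulation points are almost surely KKT points. Conversely, $m$ nonnegativity constraints can force $\varepsilon^{-\Omega(m/\log m)}$ iterations, for every admissible step-size sequence. The exponent is therefore linear in $m$ up to a logarithmic factor. For smooth objectives on a polyhedron, or with large batches, the exponent $4$ suffices for every $m$.

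## 1. Introduction

This paper concerns stochastic programs

$$
\underset{x\in C}{\text{minimize}}\quad r(x)=\mathbb E[R(x,\xi)]\qquad\text{subject to}\quad c(x)=0, \tag{1.1}
$$

where $c$ is smooth, $C\subset\mathbb R^n$ is a polyhedron, and $r$ is Lipschitz and upper-$\mathcal C^2$. Smooth nonlinear inequalities fit this form after adding slack variables. We write $m$ for the largest number of inequalities of $C$ that can be active at the same time.

An upper-$\mathcal C^2$ function is locally a minimum of smooth functions, so its kinks are concave [15]. Such objectives arise as recourse functions of two-stage programs, including penalized security-constrained optimal power flow [17]. Each sampled subgradient then costs a second-stage solve, so the sample size determines the cost of an iteration.

The closest work is the stochastic SQP method of Wang, Aravena and Petra [17]. Their analysis keeps the quadratic coefficient of the subproblem bounded and drives the variance to zero, either summably or through a norm test. They observe that shorter steps cannot replace variance reduction in their argument. Atenas et al. [2] also treat upper-$\mathcal C^2$ integrands by sample averages.

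For smooth objectives, a fixed sample size is enough. Equality-constrained SQP then converges [3] and has complexity $\tilde O(\varepsilon^{-4})$ [7, 12]. For weakly convex objectives, projected stochastic subgradient steps have complexity $O(\varepsilon^{-4})$ on every closed convex set [8]. The exponent $4$ is optimal for smooth problems with bounded-variance oracles [1].

Less is known about plain steps when the kinks are concave. The general convergence theorem of [9] needs a Sard condition and gives no rate, and convergence can fail for path-differentiable functions [14]. The rates in [6] concern semialgebraic functions and depend on the dimension. Stochastic difference-of-convex methods obtain rates by changing the iteration, through inner loops, auxiliary sequences or momentum [5, 10, 18].

We keep the subproblem of [17], use one sample, and let its quadratic coefficient be large. We prove three results, and to our knowledge each is the first of its kind for (1.1).

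1. Some iterate is within $\varepsilon$ of an $\varepsilon$-KKT point after $\tilde O(\varepsilon^{-(m+4)})$ samples (Theorem 3.6). Neither $n$ nor the number of equalities enters the bound.
2. For step sizes $k^{-a}$ with $\frac{m+2}{m+4}<a\le 1$, the objective values converge and all accumulation points are KKT points, almost surely (Theorem 3.7). No Sard condition or strict complementarity is needed.
3. For all large $m$, the method needs $\varepsilon^{-\Omega(m/\log m)}$ samples on problems whose only constraints are $x_1,\dots,x_m\ge0$ (Theorem 4.5).

Thus growing samples are not needed for convergence, but this iteration does need them for an exponent independent of $m$. The third result is unexpected because an orthant has finitely many faces and the method is a descent method, in expectation, on each of them.

Some ingredients are classical. We aggregate linearization errors as in bundle methods [11], pass to a nearby subgradient as in the Brøndsted–Rockafellar theorem [4], and build hard objectives by convex interpolation, as in [16]. The new ingredients are a search over past windows that loses one factor $\varepsilon$ per inequality (Lemma 3.5), and a way of simulating many bound constraints by logarithmically many (Lemma 4.3).

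Section 2 states the assumptions. Section 3 describes the algorithm and proves the positive results. Section 4 proves the lower bound, and Section 5 lists what remains open.

## 2. Background and notations

We use the Euclidean norm and the induced matrix norm. The Clarke subdifferential is denoted by $\partial$, and the columns of $\nabla c(x)$ are the constraint gradients. The constants $G,H,\rho$ below are at least $1$.

**Assumption 2.1.** The function $r-\frac\rho2\|\cdot\|^2$ is concave on $\mathbb R^n$. On $C$, the function $r$ is $G$-Lipschitz and bounded below.

The concavity condition is the uniform version of the upper-$\mathcal C^2$ property [15, Theorem 10.33]. It gives

$$
r(y)\le r(x)+g^T(y-x)+\tfrac\rho2\|y-x\|^2\qquad\text{for all }g\in\partial r(x). \tag{2.1}
$$

Write $C=\{x: s_i(x)\ge0\text{ for all }i\}$, with finitely many slacks $s_i(x)=b_i-a_i^Tx$ and $\|a_i\|=1$.

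**Assumption 2.2.** Both $c$ and $\nabla c$ are $H$-Lipschitz. There are $\kappa,\delta\in(0,1]$ with the following property. For every $x\in C$ with $\|c(x)\|\le\delta$, the set $I(x)=\{i:s_i(x)\le\delta\}$ has at most $m$ elements, and

$$
\Big\|\nabla c(x)\lambda+\sum_{i\in I(x)}\mu_ia_i\Big\|\ge\kappa\big(\|\lambda\|+\|\mu\|_1\big)\qquad\text{for all }\lambda\text{ and all }\mu\ge0 .
$$

If $C$ is compact and the linear independence constraint qualification holds on the feasible set, such $\kappa$ and $\delta$ exist by compactness. One can then take $m$ to be the largest number of inequalities active at a feasible point.

**Definition 2.3.** A point $y$ is an *$\varepsilon$-KKT point* if there are $g\in\partial r(y)$, $\lambda$ and $\mu\ge0$ such that

$$
\Big\|g+\nabla c(y)\lambda+\sum_i\mu_ia_i\Big\|\le\varepsilon,\qquad \|c(y)\|\le\varepsilon,
$$

with $s_i(y)\ge-\varepsilon$ for all $i$ and $s_i(y)\le\varepsilon$ whenever $\mu_i>0$. A *KKT point* is a $0$-KKT point.

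The definition uses a subgradient at one point, which is stronger than averaging subgradients over a neighborhood.

We also use Pinelis's inequality [13, Theorem 3.5]. If $Z_j$ are martingale differences in a Euclidean space and $\|Z_j\|\le z_j$ for constants $z_j$, then

$$
\mathbb P\Big(\Big\|\sum_jZ_j\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_jz_j^2}\Big). \tag{2.2}
$$

## 3. Stochastic optimization with one sample per iteration

### 3.1. Algorithm description

At the iterate $x_k$, given a sampled subgradient $\hat g_k$ and a step size $\gamma_k>0$, the subproblem is

$$
\underset{x_k+d\in C}{\text{minimize}}\quad \hat g_k^Td+\frac{1}{2\gamma_k}\|d\|^2\qquad\text{subject to}\quad c(x_k)+\nabla c(x_k)^Td=0. \tag{3.1}
$$

This is the subproblem of [17] with quadratic coefficient $1/\gamma_k$. We call a deterministic sequence of step sizes *admissible* if

$$
\gamma_k/2\le\gamma_{k+1}\le\gamma_k\le1\qquad\text{for all }k.
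$$

**Algorithm 1 (single-sample SQP).** Choose a feasible point $x_0$ and admissible step sizes. For $k=0,1,\dots$:

1. Draw one sampled subgradient $\hat g_k$ at $x_k$.
2. Solve (3.1) for $d_k$.
3. Set $x_{k+1}=x_k+d_k$.

There is no line search. Finding $x_0$ requires no samples, since the constraints are deterministic. Without equality constraints, Algorithm 1 is the projected stochastic subgradient method.

**Assumption 3.1.** Conditionally on the past, $\hat g_k$ has mean $g_k\in\partial r(x_k)$, and $\|\hat g_k\|\le G$ almost surely.

The variance may be of order $G^2$ at every iteration. We write

$$
\zeta_k=\hat g_k-g_k,\qquad r_k=r(x_k),\qquad t_k=\sum_{j<k}\gamma_j,\qquad \Delta=r_0-\inf_Cr,
$$

and we set

$$
\Lambda=\frac{2G}{\kappa},\qquad \tau_*=\min\Big\{\frac1{4(\rho+\Lambda H)},\ \frac{\delta}{2G}\Big\}.
$$

### 3.2. Convergence analysis

Throughout this subsection, Assumptions 2.1, 2.2 and 3.1 hold and $\gamma_0\le\tau_*/2$. We first check that the iteration is well defined.

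**Lemma 3.2.** Every subproblem is feasible. Its solution satisfies

$$
d_k=-\gamma_k(g_k+\zeta_k+u_k),\qquad u_k=\nabla c(x_k)\lambda_k+\sum_i\mu_{k,i}a_i, \tag{3.2}
$$

where $\mu_k\ge0$ and $\mu_{k,i}s_i(x_{k+1})=0$. Moreover,

$$
\|d_k\|\le2G\gamma_k,\qquad\|\lambda_k\|+\|\mu_k\|_1\le\Lambda,\qquad\|c(x_k)\|\le8HG^2\gamma_k^2 .
$$

*Proof.* We use induction on the last bound, which holds for $k=0$. Since $\gamma_k\le1/(8\Lambda H)$, it implies $\|c(x_k)\|\le\kappa G\gamma_k/2\le\delta$.

Keep in (3.1) only the inequalities indexed by $I(x_k)$. This relaxed problem is feasible by Farkas's lemma and Assumption 2.2. Its optimality conditions have the form (3.2), and they give

$$
u_k^Td_k=-\lambda_k^Tc(x_k)+\sum_i\mu_{k,i}s_i(x_k)\ge-\tfrac12G\gamma_k\|u_k\|.
$$

With $v=d_k/\gamma_k$, it follows that

$$
G^2\ge\|v+u_k\|^2\ge\|v\|^2+\|u_k\|^2-G\|u_k\|.
$$

Hence $\|v\|\le2G$ and $\|u_k\|\le2G$, and Assumption 2.2 bounds the multipliers by $\Lambda$. Since $\|d_k\|<\delta$, the omitted inequalities hold, so $d_k$ solves (3.1). Finally,

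$$
\|c(x_{k+1})\|\le\tfrac H2\|d_k\|^2\le8HG^2\gamma_{k+1}^2. \qquad\square
$$

The analysis compares $x_k$ with a window of earlier iterates. For a window $[l,k]$ of indices, define its duration and radius by

$$
\tau=t_k-t_l,\qquad D=\max_{l\le j\le k}\|x_k-x_j\| .
$$

An inequality $i$ is *touched* in the window if $\mu_{j,i}>0$ for some $l\le j<k$. Let $S$ be the largest value of $s_i(x_k)$ over touched inequalities, with $S=0$ if there are none. Averages over the window are written $\langle f\rangle=\tau^{-1}\sum_{j=l}^{k-1}\gamma_jf_j$.

An index interval $[k_0,k_1]$ has *noise level $\eta$* if $\eta\ge4G^2\gamma_{k_0}$ and every window $[l,k]\subset[k_0,k_1]$ with $l<k$ satisfies

$$
\|\langle\zeta\rangle\|\le\sqrt{\eta/\tau},\qquad \big|\langle\zeta_j^T(x_k-x_j)\rangle\big|\le D\sqrt{\eta/\tau}+\eta. \tag{3.3}
$$

**Lemma 3.3.** Let $p\in(0,1)$. With probability at least $1-p$, the interval $[k_0,k_0+N]$ has noise level $\eta=72G^2\gamma_{k_0}\log(4N^3/p)$.

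*Proof.* Fix a window and put $s=\sqrt{\eta\tau}/3$. We have $\|\zeta_j\|\le2G$ and $\sum_j\gamma_j^2\le\gamma_{k_0}\tau$. For each radius $\varrho\in\{3s,6s,\dots,3Ns\}$, consider the bounds

$$
\Big\|\sum_j\gamma_j\zeta_j\Big\|\le s,\qquad \Big|\sum_j\gamma_j\zeta_j^T(x_j-x_l)\,\mathbf 1_{\{\|x_j-x_l\|\le\varrho\}}\Big|\le\varrho s .
$$

By (2.2), each fails with probability at most $p/(2N^3)$. There are at most $N^2$ windows and $N+1$ bounds per window, so all hold with probability at least $1-p$.

Since $\|x_j-x_l\|\le2G\tau\le3Ns$, some radius $\varrho\le2D+3s$ makes all the indicators equal to one. Writing $x_k-x_j=(x_k-x_l)-(x_j-x_l)$ gives

$$
\Big|\sum_j\gamma_j\zeta_j^T(x_k-x_j)\Big|\le3sD+3s^2 .
$$

Dividing by $\tau$ yields (3.3). $\square$

For a window ending at $k$, define the linearization errors

$$
e_j=r_j+g_j^T(x_k-x_j)+\tfrac\rho2\|x_k-x_j\|^2-r_k .
$$

They are nonnegative by (2.1).

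**Lemma 3.4.** If $[l,k]$ has noise level $\eta$ and $0<\tau\le\tau_*$, then

$$
\langle e\rangle+r_k-\langle r\rangle+\frac{\|x_k-x_l\|^2}{2\tau}\le\frac{D^2}{4\tau}+\Lambda S+4\eta. \tag{3.4}
$$

*Proof.* By definition,

$$
\langle e\rangle+r_k-\langle r\rangle\le\langle g_j^T(x_k-x_j)\rangle+\tfrac\rho2D^2 .
$$

Substitute $g_j=-d_j/\gamma_j-u_j-\zeta_j$. The steps satisfy

$$
\sum_{j=l}^{k-1}d_j^T(x_k-x_j)=\tfrac12\|x_k-x_l\|^2+\tfrac12\sum_{j=l}^{k-1}\|d_j\|^2 .
$$

For the multipliers, use $-a_i^T(x_k-x_j)=s_i(x_k)-s_i(x_j)\le s_i(x_k)$, Taylor's inequality for $c$, and Lemma 3.2. This gives

$$
-u_j^T(x_k-x_j)\le\Lambda S+\Lambda\big(\|c(x_k)\|+\|c(x_j)\|+\tfrac H2D^2\big)\le\Lambda S+\eta+\tfrac{\Lambda H}2D^2 .
$$

By (3.3), the noise contributes at most $D^2/(8\tau)+3\eta$. It remains to note that $\frac12(\rho+\Lambda H)D^2\le D^2/(8\tau)$. $\square$

The only obstacle to descent in (3.4) is $\Lambda S$. This term comes from inequalities that were active recently and have since been released. The next lemma finds a window on which it is negligible.

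**Lemma 3.5.** Let $\varepsilon\in(0,1]$. Suppose that $[k_0,k]$ has noise level $\eta$ and

$$
4\eta\,(4\Lambda)^m\varepsilon^{-(m+2)}\le t_k-t_{k_0}\le\tau_*. \tag{3.5}
$$

(i) There is $j\in[k_0,k)$ with $r_k\le r_j+6\varepsilon^2(t_k-t_j)$.

(ii) If $k$ maximizes $r_j+\varepsilon^2t_j$ over $[k_0,k]$, then $x_k$ is within $\varepsilon$ of a $6\Lambda H\varepsilon$-KKT point whose multipliers satisfy $\|\lambda\|+\|\mu\|_1\le\Lambda$.

*Proof.* If the hypothesis of (ii) fails, then (i) is immediate, so assume that it holds. Write $\tau_l,D_l,S_l$ for the quantities of the window $[l,k]$, and put $E_l=\Lambda S_l+4\eta$. All four are nondecreasing as $l$ decreases. On every window we have $r_k-\langle r\rangle\ge-\varepsilon^2\tau_l$.

*Step 1: the radius.* If $D_l>0$, choose $l'\ge l$ with $\|x_k-x_{l'}\|=D_l$ and apply (3.4) on $[l',k]$. This yields

$$
D_l^2\le4\tau_l(E_l+\varepsilon^2\tau_l)\qquad\text{for all }l\in[k_0,k]. \tag{3.6}
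$$

*Step 2: the choice of window.* We claim that some $l\in[k_0,k)$ has $E_l\le\varepsilon^2\tau_l$. Suppose not. Then $E_j>\varepsilon^2\tau_j$ for all $j\in[k_0,k]$, and (3.6) gives $D_j\le3E_j/\varepsilon$.

Extend the window from $[j,k]$ to $[j-1,k]$. If no new inequality is touched, then $E_{j-1}=E_j$. A newly touched inequality has $s_i(x_j)=0$, hence $s_i(x_k)\le D_j$. In that case

$$
E_{j-1}\le\max\{E_j,\ \Lambda D_j+4\eta\}\le(4\Lambda/\varepsilon)E_j .
$$

Every touched inequality belongs to $I(x_k)$, because $D_j\le2G\tau_*\le\delta$. So the second case occurs at most $m$ times. Since $E_k=4\eta$, we obtain

$$
E_{k_0}\le4\eta(4\Lambda/\varepsilon)^m\le\varepsilon^2\tau_{k_0},
$$

a contradiction.

Fix a window as in the claim and drop the subscript. From (3.6) and (3.4),

$$
D\le3\varepsilon\tau,\qquad r_k-\langle r\rangle\le3\varepsilon^2\tau,\qquad\langle e\rangle\le4\varepsilon^2\tau\le\varepsilon^2/\rho .
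$$

Since $\langle t_k-t_j\rangle\ge\tau/2$, the second inequality proves (i).

*Step 3: the KKT point.* Let $\tilde g=\langle g_j+\rho(x_k-x_j)\rangle$. Averaging (2.1) over the window shows that the convex function

$$
\Psi(y)=r_k+\langle e\rangle+\tilde g^T(y-x_k)+\tfrac\rho2\|y-x_k\|^2-r(y)
$$

is nonnegative. Also $\Psi(x_k)=\langle e\rangle\le\varepsilon^2/\rho$.

Let $y$ minimize $\Psi+\rho\|\cdot-x_k\|^2$. Then $\|y-x_k\|\le\varepsilon/\rho$ and

$$
g:=\tilde g+3\rho(y-x_k)\in\partial r(y).
$$

Consequently $\|g-\langle g_j\rangle\|\le\rho D+3\varepsilon\le4\varepsilon$.

Take $\lambda=\langle\lambda_j\rangle$ and $\mu=\langle\mu_j\rangle$. By (3.2) and (3.3),

$$
\|\langle g_j+u_j\rangle\|\le D/\tau+\sqrt{\eta/\tau}\le4\varepsilon .
$$

Replacing each $\nabla c(x_j)$ by $\nabla c(y)$ costs at most $\Lambda H(D+\varepsilon)\le2\Lambda H\varepsilon$. The stationarity residual is thus at most $(8+2\Lambda H)\varepsilon\le6\Lambda H\varepsilon$.

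Finally, $\|c(y)\|\le\eta+H\varepsilon\le2H\varepsilon$ and $s_i(y)\ge-\varepsilon$. If $\mu_i>0$, then $s_i(y)\le S+\varepsilon\le2\varepsilon$. $\square$

We can now state the complexity bound.

**Theorem 3.6.** Let $N\ge1$ and $p\in(0,1)$, and use the constant step size $\gamma=\frac{\tau_*}2N^{-(m+2)/(m+4)}$. Put

$$
\varepsilon=\Big(9\Lambda+\sqrt{2\Delta/\tau_*}\Big)\,N^{-1/(m+4)}\big(\log(4N^3/p)\big)^{1/(m+2)} .
$$

If $\varepsilon\le1$, then with probability at least $1-p$ one of $x_0,\dots,x_N$ is within $\varepsilon$ of a $6\Lambda H\varepsilon$-KKT point.

*Proof.* Work on the event of Lemma 3.3 for $[0,N]$. Since $\Lambda\ge2G$, the choices of $\gamma$ and $\varepsilon$ give

$$
4\eta(4\Lambda)^m\varepsilon^{-(m+2)}\le\tau_*/2,\qquad\varepsilon^2t_N>\Delta+(2G^2+1)\tau_* .
$$

Let $k$ maximize $r_j+\varepsilon^2t_j$ over $[0,N]$. If $t_j\le\tau_*$, this quantity is at most $r_0+(2G^2+1)\tau_*$, which is less than its value at $j=N$. Hence $t_k>\tau_*$. Choose $k_0$ with $t_k-t_{k_0}\in[\tau_*/2,\tau_*]$ and apply Lemma 3.5(ii). $\square$

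The same lemma gives convergence for decreasing step sizes.

**Theorem 3.7.** Let $\gamma_k=\gamma_0(k+1)^{-a}$ with $\frac{m+2}{m+4}<a\le1$. Almost surely, $r(x_k)$ converges, $c(x_k)\to0$, and every accumulation point of $\{x_k\}$ is a KKT point of (1.1).

*Proof.* Lemma 3.2 gives $c(x_k)\to0$. Apply Lemma 3.3 with $p=k^{-2}$. By the Borel–Cantelli lemma, almost surely $[\lfloor k/2\rfloor,k]$ has noise level $\eta_k=O(\gamma_k\log k)$ for all large $k$. The duration of this interval is at least $\gamma_0/2$.

Fix $\theta\in(0,\gamma_0/2)$, and let $k'$ be the least index with $t_k-t_{k'}\le\theta$. For large $k$ we have $k'\ge k/2$ and $t_k-t_{k'}\ge\theta/2$. Thus (3.5) holds on $[k',k]$ with some $\varepsilon_k=O\big((\gamma_k\log k)^{1/(m+2)}\big)$.

Define

$$
\psi_k=r_k-B\sum_{j<k}\gamma_j\big(\gamma_j\log(j+2)\big)^{2/(m+2)} .
$$

The series converges because $a\frac{m+4}{m+2}>1$. For a sufficiently large constant $B$, Lemma 3.5(i) gives $\psi_k\le\max_{k'\le j<k}\psi_j$ for all large $k$. Since $k'$ is nondecreasing in $k$, induction yields

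$$
\sup_{j\ge k}\psi_j\le\max_{k'\le j<k}\psi_j\le\psi_k+2G^2\theta+o(1).
$$

The sequence $r_k$ is bounded below, so $\limsup r_k-\liminf r_k\le2G^2\theta$. Letting $\theta\to0$ shows that $r_k$ converges.

Now fix $\varepsilon\in(0,1]$, and let $k^*$ maximize $r_j+\varepsilon^2t_j$ over $[0,k]$. Since $t_k\to\infty$, we have $k^*\to\infty$ and

$$
\varepsilon^2(t_k-t_{k^*})\le r_{k^*}-r_k\to0 .
$$

Hence $\|x_k-x_{k^*}\|\to0$. For large $k$, Lemma 3.5(ii) applies at $k^*$. Every accumulation point is therefore within $2\varepsilon$ of a $6\Lambda H\varepsilon$-KKT point with multipliers bounded by $\Lambda$. Let $\varepsilon\to0$ and use the local boundedness and closed graph of $\partial r$. $\square$

The index in Theorem 3.6 is defined through exact objective values. Three further powers of $\varepsilon$ make a randomly chosen iterate suffice.

**Corollary 3.8.** For small $\varepsilon$ there are a constant step size and $N=O(\varepsilon^{-(m+7)}\log(1/\varepsilon))$ with the following property. With probability at least $4/5$, an iterate chosen uniformly from $x_0,\dots,x_{N-1}$ is within $O(\varepsilon)$ of an $O(\varepsilon)$-KKT point. The implied constants depend only on $m,G,H,\rho,\kappa,\delta,\Delta$.

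*Proof.* Run $\lceil\varepsilon^{-3}\rceil$ blocks of $\lfloor\varepsilon/\gamma\rfloor$ steps, and work on the event of Lemma 3.3 with $p=1/10$. Take $\gamma$ to be a sufficiently small multiple of $\varepsilon^{m+5}/\log(1/\varepsilon)$. Then the left side of (3.5) is at most $\varepsilon^3/2$.

Apply the induction from the previous proof to $r_k-6\varepsilon^2t_k$, with windows of duration at most $\varepsilon^3$. It gives

$$
r_k\le r_j+6\varepsilon^2(t_k-t_j)+2G^2\varepsilon^3\qquad(j\le k).
$$

The oscillation of $r$ on a block is therefore at most its net decrease there plus $16G^2\varepsilon^3$. The net decreases sum to at most $\Delta$. So at least nine tenths of the blocks have oscillation at most $Q\varepsilon^3$, where $Q=10(\Delta+16G^2)$.

In such a block, a maximizer $k$ of $r_j+4Q\varepsilon^2t_j$ lies within time $\varepsilon/4$ of the end. Lemma 3.5(ii), with $2\sqrt Q\,\varepsilon$ in place of $\varepsilon$, applies from the start of the block to $k$. All iterates of the block are within $2G\varepsilon$ of $x_k$. $\square$

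**Remark 3.9.** Large batches give the exponent $4$ for every $m$, by a routine descent argument of the kind used in [17]. Take $\gamma=\tau_*/2$. Combining (2.1), (3.2) and $\|c(x_k)\|\le\frac H2\|d_{k-1}\|^2$ gives

$$
\frac1{4\gamma}\sum_{k<N}\|d_k\|^2\le\Delta+\frac\gamma2\sum_{k<N}\|\zeta_k\|^2 .
$$

Each $x_k$ is an $O(\|d_k\|+\|\zeta_k\|)$-KKT point. Hence $O(\varepsilon^{-2})$ iterations with $O(\varepsilon^{-2})$ samples each suffice.

## 4. Stochastic optimization with bound constraints

We now show that the exponent of Algorithm 1 must grow almost linearly with $m$. In this section there are no equality constraints, and $C=\mathbb R^m_+\times\mathbb R^{n-m}$.

### 4.1. Description of the construction

The velocity of a projected gradient path is $w+\mu$, where $w$ is the negative gradient and $\mu\ge0$ is the reaction of the active bounds. Suppose that a path satisfies $w(t)^T(x(t)-x(t'))\ge0$ for all $t,t'$. Then the concave function $\min_tw(t)^T(x(t)-x)$ vanishes along the path and has supergradient $-w(t)$ at $x(t)$.

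We construct such a path with one unconstrained coordinate that drifts at constant speed. The objective then has nonzero slope in that coordinate, yet the path makes no progress. The required inequality will fail at short time lags, and the sampling noise will repair this.

**Definition 4.1.** A *system* is a finite family of coordinates indexed by time $t\ge0$. Each coordinate consists of a continuous piecewise affine function $y(t)$ and a right-continuous piecewise constant function $\mu(t)$, called its *force*. Derivatives are right derivatives. There are two kinds of coordinates.

- A *free coordinate* has $\mu\equiv0$.
- A *wall* has $y\ge0$, $\mu\ge0$ and $\mu y\equiv0$. It has *type $(P,R)$* if $|\dot y|\le P$, $\mu\le P$ and $y\le R$.

Collect the positions in a vector $x(t)$ and the forces in a vector $\mu(t)$. Put $w=\dot x-\mu$. The *gap* of the system is

$$
\Gamma(t,t')=w(t)^T\big(x(t)-x(t')\big)=\mu(t)^Tx(t')-\dot x(t)^T\big(x(t')-x(t)\big).
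$$

The gap is a sum over coordinates. The construction has three stages:

1. Obtain a positive gap using six walls for each dyadic time scale.
2. Replace these walls repeatedly by fewer walls, until their number no longer depends on the horizon.
3. Discretize the path and add noise.

### 4.2. Complexity analysis

Fix an integer $q\ge4$. Put $\beta=1-2/q$ and write $\sigma=|t-t'|$. We use the bound

$$
\sum_{i\in\mathbb Z}2^{-2i/q}\min\{\sigma,2^i\}\le2q\,\sigma^\beta. \tag{4.1}
$$

Indeed, the terms with $2^i\le\sigma$ sum to at most $\sigma^\beta/(1-2^{-\beta})\le4\sigma^\beta$. The others sum to at most $\sigma^\beta/(1-2^{-2/q})\le q\sigma^\beta$.

**Lemma 4.2.** For every integer $L\ge1$ there is a system with six walls of type $(160q\,2^{-j/q},\ 3\cdot2^{j-j/q})$ for each $j=0,\dots,L-1$, such that

$$
\Gamma(t,t')\ge\big(40q\,\mathbf 1_{\{2\le\sigma\le2^L\}}-36q\big)\sigma^\beta .
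$$

*Proof.* At scale $j$, put $u=2^j$ and $v=2^{-j/q}$. For $i=0,\dots,5$, let $Z_i=[iu,(i+1)u)+6u\mathbb Z$ and define a wall by

$$
y(t)=v\,\mathrm{dist}(t,Z_i),\qquad\mu(t)=160q\,v\,\mathbf 1_{Z_i}(t).
$$

If $t\in Z_i$ and $2u\le\sigma\le4u$, then $\mathrm{dist}(t',Z_i)\ge u$. This wall then has

$$
\mu(t)y(t')\ge160q\,u^\beta\ge40q\,\sigma^\beta .
$$

Every $\sigma\in[2,2^L]$ is covered by some scale, and all other force terms are nonnegative. By (4.1), the velocity terms cost at most

$$
6\sum_j2^{-2j/q}\min\{\sigma,3\cdot2^j\}\le36q\,\sigma^\beta. \qquad\square
$$

The next lemma is the main step. We remove a wall and let its coordinate sink wherever the wall would have supported it. The coordinate is lifted back periodically. During each lift, a small set of new walls displays a code identifying that coordinate, and these walls supply the part of the gap that the lift destroys.

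**Lemma 4.3.** Suppose that a system contains a group of at most $F$ walls of type $(P,R)$. Let $\ell>0$ and $b=2\lceil\log_2(F+1)\rceil$. The group can be replaced by

- equally many free coordinates, each of speed at most $3FP$, and
- $b$ new walls $z=(z_1,\dots,z_b)$, each with speed at most $P$, values at most $P\ell$ and force at most $2FR/\ell$,

in such a way that the new gap satisfies

$$
\Gamma_{\rm new}(t,t')\ge\Gamma(t,t')+3P\|z(t)-z(t')\|_1-32F^3P^2\min\{\sigma,\ell\}. \tag{4.2}
$$

*Proof.* Number the walls of the group from $1$. For $i=0,\dots,F$, let $Q_i\in\{0,1\}^b$ be the binary expansion of $i$ followed by its complement. If $i\ne i'$, then $Q_{i'}$ has a one in some position where $Q_i$ has a zero.

*The schedule.* Divide time into rounds of length $2F\ell$, and each round into $F$ slots of length $2\ell$. The *debt* of wall $i$ in a round is the integral of its force $\mu_i$ over the previous round. It is zero in the first round and at most $2F\ell P$ in every round. The *label* of slot $i$ is $i$ if this debt is positive, and $0$ otherwise.

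Start at $z(0)=P\ell Q_0$. During the first half of a slot with label $i$, move $z$ linearly to $P\ell Q_i$. During the second half, hold it there. If $i\ne0$, do two further things during the second half:

- Apply force $2FR/\ell$ to every component of $z$ at which $Q_i$ vanishes.
- Set $u_i(t)$ equal to the debt divided by $\ell$.

At all other times, these forces and $u_i$ are zero. The components of $z$ are then walls with the stated bounds. Also $0\le u_i\le2FP$, and at most one $u_i$ is nonzero at any time.

*The free coordinates.* Replace wall $i$ by

$$
\tilde y_i=y_i+e_i,\qquad e_i(t)=\int_0^t(u_i-\mu_i).
$$

Each debt is repaid in the following round, so $-4F\ell P\le e_i\le0$. Together with $|\dot e_i|\le2FP$, this gives

$$
|e_i(t)-e_i(t')|\le4FP\min\{\sigma,\ell\}.
$$

The derivative of $\tilde y_i$ is $\dot y_i-\mu_i+u_i$, which has absolute value at most $3FP$. The contribution of $\tilde y_i$ to the gap is therefore the old contribution of wall $i$ plus

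$$
u_i(t)\big(y_i(t)-y_i(t')\big)+\dot{\tilde y}_i(t)\big(e_i(t)-e_i(t')\big). \tag{4.3}
$$

Summed over $i$, the second terms in (4.3) are at least $-12F^3P^2\min\{\sigma,\ell\}$.

*The lifts.* Suppose that $u_i(t)>0$. The vector $z(t')$ is a convex combination of $P\ell Q_{i'}$ and $P\ell Q_{i''}$, where $i'$ and $i''$ label the slot containing $t'$ and the preceding slot. For the first slot, take $i''=0$. There are two cases.

If $i\notin\{i',i''\}$, the components of $z(t')$ on which the force acts at time $t$ sum to at least $P\ell$. The force term of $z$ is then at least $2FPR\ge u_i(t)y_i(t')$. This covers the first term in (4.3).

If $i\in\{i',i''\}$, then wall $i$ carried a positive force, and so was at zero, at some time within $6F\ell$ of $t'$. Hence $y_i(t')\le6F\ell P$, and

$$
u_i(t)\big(y_i(t)-y_i(t')\big)\ge-2FP\min\{P\sigma,\,6F\ell P\}\ge-12F^2P^2\min\{\sigma,\ell\}.
$$

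*The motion of $z$.* Since $b\le2F$, the velocity term of $z$ is at least

$$
-P\|z(t)-z(t')\|_1\ge3P\|z(t)-z(t')\|_1-8FP^2\min\{\sigma,\ell\}.
$$

The total loss is at most $(12F^3+12F^2+8F)P^2\min\{\sigma,\ell\}$, which proves (4.2). $\square$

The new walls carry larger forces than the old ones. The next lemma shows that the replacement can nevertheless be iterated.

**Lemma 4.4.** There is an absolute constant $q_0$ such that the following holds for $q\ge q_0$ and $\log_2T\ge q^3$. Put $\theta=T^{-1/q}$ and $K=T^{12/q}$. There is a system with these properties.

(a) It has at most $7q\log_2q$ walls and at most $15\log_2T$ coordinates. One free coordinate equals $\theta t$.

(b) $\|\dot x\|\le K$ and $\|\mu\|\le K$. Each wall $y_i$ has a speed bound $V_i$, and $\sum_iV_i^2\le K^2$.

(c) Whenever $\sigma\le T$,

$$
\Gamma(t,t')\ge\theta^2\sigma+3\sum_{\text{walls }i}V_i\,|y_i(t)-y_i(t')|-K^2 .
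$$

*Proof.* *Parameters.* Let $X=(\log_2T)/q$, and let $J\ge0$ be the largest integer with $(5q)^Jq^2\le X$. Define

$$
B_0=\lceil X/(5q)^J\rceil,\qquad B_\nu=(5q)^\nu B_0,\qquad F=6B_0,\qquad b=2\lceil\log_2(F+1)\rceil .
$$

Then $q^2\le B_0\le5q^3$ and $X\le B_J\le2X$. For large $q$,

$$
b\le7\log_2q,\qquad5qb\le F,\qquad3F\le2^{B_0},\qquad160q\le2^{B_0/q}.
$$

Say that a wall has *level $\nu$ and position $j$* if it has type

$$
\big(2^{(B_\nu-j)/q},\ 2^{j-j/q+B_\nu}\big).
$$

Start from the system of Lemma 4.2 with $L=qB_J$, so that $2^L\ge T$. Its walls have level $0$, with six at each integer position in $[0,L)$.

*Replacement.* For $\nu=0,\dots,J$ in turn, split $[0,L)$ into cells $[j,j+B_\nu)$, where $j$ is a multiple of $B_\nu$. Apply Lemma 4.3 to the walls of level $\nu$ in each cell, with

$$
P=2^{(B_\nu-j)/q},\qquad R=2^{j-j/q+2B_\nu},\qquad\ell=2^{j-2B_\nu}.
$$

The $b$ new walls have values at most $P\ell\le2^{j-j/q}$. Their speeds are at most $P$, and their forces are at most

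$$
2F\,2^{4B_\nu-j/q}\le2^{5B_\nu-j/q}=2^{(B_{\nu+1}-j)/q}.
$$

So they have level $\nu+1$ and position $j$. A cell contains $F$ walls at level $0$ and $5qb\le F$ walls at each later level. Thus every application of Lemma 4.3 is legitimate. There are $q$ cells at level $J$, so $qb$ walls remain at the end.

*The loss.* In each cell, $P^2=4^{-B_\nu/q}\ell^{-2/q}$. Different cells of one level use different powers of two for $\ell$. By (4.1), the total loss in (4.2) is at most

$$
64qF^3\sigma^\beta\sum_\nu4^{-B_\nu/q}\le128q\,(30q^3)^3\,4^{-q}\sigma^\beta\le\sigma^\beta
$$

for large $q$. Keep the terms $3P\|z(t)-z(t')\|_1$ from the last level, taking $V_i=P$ for the corresponding walls. Discard these nonnegative terms at the earlier levels. Then

$$
\Gamma(t,t')-3\sum_iV_i|y_i(t)-y_i(t')|\ge\big(40q\,\mathbf 1_{\{2\le\sigma\le T\}}-37q\big)\sigma^\beta .
$$

For $2\le\sigma\le T$, the right side is at least $2\sigma^\beta\ge2\theta^2\sigma$. For $\sigma<2$, it is at least $-74q\ge2\theta^2\sigma-K^2$. Adding the free coordinate $\theta t$ costs at most $\theta^2\sigma$, which proves (c).

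*Sizes.* The number of coordinates is at most

$$
6L+b\sum_\nu L/B_\nu+1\le7L+1\le15\log_2T .
$$

This number is also at most $4^{B_J}$. Each speed and each force is at most $2^{5B_J}$. The Euclidean norms in (b) are therefore at most $2^{6B_J}\le K$. $\square$

It remains to turn this system into a run of Algorithm 1.

**Theorem 4.5.** There are absolute constants $m_0$ and $C_0$ with the following property. Let $m\ge m_0$, let $N$ be sufficiently large in terms of $m$, and let $\{\gamma_k\}$ be any admissible step-size sequence. Then there are an objective $r$, a starting point and a sampling oracle such that:

(a) $C=\mathbb R^m_+\times\mathbb R^{n-m}$ with $n\le m+C_0\log N$, and there are no equality constraints.

(b) Assumptions 2.1, 2.2 and 3.1 hold with $G=H=\rho=\delta=1$, $\kappa=m^{-1/2}$ and $\Delta\le2$.

(c) For every realization of the samples, no point within distance $1/4$ of any of $x_0,\dots,x_N$ is an $\varepsilon$-KKT point, where

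$$
\varepsilon=N^{-C_0(\log m)/m}.
$$

*Proof.* Let $q=\lfloor m/(8\log_2m)\rfloor$ and $T=2N^3$, and take the system of Lemma 4.4. We use its walls and two further nonnegative variables. This requires at most $m$ bounds, and we add unused nonnegative variables to reach exactly $m$.

Let $N'\le N$ be the last index with $\gamma_{N'}\ge N^{-2}$. If there is none, the iterates move by at most $1/N$ in total. In that case, take $x_0=0$, let $f$ in Step 4 be a free coordinate, and use exact gradients.

Otherwise, put $h_k=N^2\gamma_k$, which lies in $[1,N^2]$ for $k\le N'$. In this proof we rescale time by writing $t_k=\sum_{j<k}h_j$, so that $t_{N'+1}\le T$. For two indices $k\ne l$ in $[0,N']$, we write $h=\max\{h_k,h_l\}$.

*Step 1: discretization.* Let $X_0=x(0)$. Obtain $X_{k+1}$ from $x(t_{k+1})$ by setting to zero each wall that vanishes somewhere in $[t_k,t_{k+1}]$. Let $\bar\mu_k$ be the mean of $\mu$ over this interval, and define

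$$
w_k=(X_{k+1}-X_k)/h_k-\bar\mu_k .
$$

The vector $\bar\mu_k\ge0$ is supported on walls where $X_{k+1}$ vanishes. Hence the projection of $X_k+h_kw_k$ onto the bounds is $X_{k+1}$.

The rounding error $E_k=X_k-x(t_k)$ vanishes in the free coordinates. On wall $i$, it satisfies $|E_{k+1,i}|\le V_ih_k$, and admissibility gives $|E_{k,i}|\le2V_ih_k$. Thus $w_k$ is the mean over $[t_k,t_{k+1}]$ of $w(t)+\chi_k$, where

$$
\chi_k=(E_{k+1}-E_k)/h_k,\qquad|\chi_{k,i}|\le3V_i .
$$

For $t$ in this interval, Lemma 4.4 gives $\|w(t)+\chi_k\|\le5K$ and

$$
(w(t)+\chi_k)^T\big(x(t)-x(t_l)\big)\ge\theta^2|t-t_l|-K^2 .
$$

The vectors $x(t)-x(t_l)$ and $X_k-X_l$ differ by at most $5Kh$. Averaging over $t$, we obtain

$$
w_k^T(X_k-X_l)\ge\theta^2|t_k-t_l|-27K^2h. \tag{4.4}
$$

*Step 2: short lags.* Put $M=\lceil56K^2/\theta^2\rceil$ and $A=448K^2M^2$. Define

$$
Y_k=2^{\lfloor\log_2h_k\rfloor}\Big(1+\frac{k\bmod M}{M}\Big),\qquad\varphi(Y)=AY\Big(\log\frac{Y}{6N^2}-1\Big),\qquad\omega_k=\varphi'(Y_k).
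$$

Then $h_k/2<Y_k<2h_k$ and $-A\log(6N^2)\le\omega_k\le-A$. Consider the affine functions

$$
\Phi_k(X,Y)=w_k^T(X-X_k)+\varphi(Y_k)+\omega_k(Y-Y_k).
$$

We claim that

$$
\Phi_l(X_l,Y_l)>\Phi_k(X_l,Y_l)\qquad\text{for }k\ne l. \tag{4.5}
$$

The difference of the two sides is the left side of (4.4) plus

$$
\varphi(Y_l)-\varphi(Y_k)-\omega_k(Y_l-Y_k)\ge0. \tag{4.6}
$$

If $Y_k=Y_l$, then $|k-l|\ge M$ and $h_k,h_l$ are within a factor of two. By monotonicity of the steps,

$$
\theta^2|t_k-t_l|\ge\theta^2Mh/2\ge28K^2h .
$$

If $Y_k\ne Y_l$, let $\bar Y>h/2$ be the larger of the two. Then $|Y_k-Y_l|\ge\bar Y/(2M)$, and $\varphi''\ge A/\bar Y$ between them. The expression (4.6) is therefore at least $A\bar Y/(8M^2)\ge28K^2h$. In both cases, (4.4) proves (4.5).

*Step 3: the noise.* Represent $Y$ as the sum $p_1+p_2$ of the two further nonnegative variables. The *states* at time $k$ are $(X_k,p)$ with $p=(Y_k,0)$ or $p=(0,Y_k)$. By (4.5), the function $\Phi=\max_{k\le N'}\Phi_k(X,p_1+p_2)$ is differentiable at each such state, with gradient $(w_k,\omega_k,\omega_k)$.

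At a state with $k<N'$, add to this gradient the vector

$$
\xi\,(0,z_1,-z_2),\qquad z_i=\frac{Y_{k+1}-p_i}{h_k}-\omega_k,
$$

where $\xi=\pm1$ is an independent fair sign. For $\xi=1$, a step of length $h_k$ along the resulting direction takes $p$ to

$$
\big(Y_{k+1},\ 2(p_2+h_k\omega_k)-Y_{k+1}\big).
$$

The second entry is negative, so the projection is $(Y_{k+1},0)$. For $\xi=-1$, the projection is $(0,Y_{k+1})$ by symmetry.

Together with Step 1, this shows that each projected step leads from a state at time $k$ to a state at time $k+1$. Since $|z_i|\le2|\omega_k|$, all the gradients and sampled directions have norm at most

$$
W=5A\log(6N^2).
$$

*Step 4: normalization.* Define

$$
f(x)=-\frac{\Phi(N^2Wx)}{N^2W^2},
$$

and divide all states by $N^2W$. The function $f$ is a minimum of finitely many affine functions and is $1$-Lipschitz. At the states it equals $-\varphi(Y_k)/(N^2W^2)\in[0,1]$.

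Let $\pi:\mathbb R\to\mathbb R$ satisfy $\pi(s)=s$ for $s\ge-\frac12$ and $\pi'(s)=\max\{0,s+\frac32\}$ for $s\le-\frac12$. Put $r=\pi\circ f$. Then $r\ge-1$ and $r$ is $1$-Lipschitz. It is a minimum of functions with $1$-Lipschitz gradients, so $r-\frac12\|\cdot\|^2$ is concave.

Start at a state at time $0$. At the states with $k<N'$, let the oracle return $-1/W$ times the sampled direction of Step 3. These states are distinct for distinct $k$, because of the drifting coordinate. Elsewhere, let the oracle return a fixed subgradient of $r$. This proves (a) and (b).

*Step 5: no approximate KKT point is reached.* Since $C$ is a cone, Algorithm 1 follows the scaled states through iteration $N'$. Afterwards it moves by at most $2/N$ in total. Thus $f>-1/2$ on a neighborhood of every point within $1/4$ of an iterate, and $r=f$ there.

Every affine piece of $f$ has slope $-\theta/W$ in the drifting coordinate. No constraint involves that coordinate. The stationarity residual at all these points is therefore at least $\theta/W$.

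Finally, $A=O(T^{76/q})$ and $T=2N^3$. For large $N$ this gives $\theta/W>N^{-240/q}$. The choice of $q$ proves (c). $\square$

**Remark 4.6.** The noise in Theorem 4.5 is a fair sign times a vector that depends on the current point, and it acts on only two variables. The objective is differentiable at all the constructed states, so the result does not depend on how ties between subgradients are broken. As in [17], the upper-$\mathcal C^2$ modulus is imposed on $r$ and not on the individual samples. The theorem concerns Algorithm 1. By Remark 3.9, the same instances are solved with $O(\varepsilon^{-4})$ samples when large batches are used.

## 5. Conclusions

One sample per iteration suffices for SQP to converge on (1.1). Let $p(m)$ be the infimum of the exponents $p$ for which Algorithm 1, with suitable admissible steps, comes within $\varepsilon$ of an $\varepsilon$-KKT point in $O(\varepsilon^{-p})$ iterations with probability at least $1/2$, uniformly in the dimension. Theorems 3.6 and 4.5 give

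$$
\frac{m}{C_0\log m}\le p(m)\le m+4 ,
$$

where the lower bound holds for $m\ge m_0$. Equality constraints do not raise the exponent above $4$. Inequality constraints do, even when they are simple bounds.

Three questions remain open.

- We have not closed the logarithmic gap between the two bounds. It comes from the code length in Lemma 4.3.
- Our lower bound says nothing for small $m$.
- The hard instances use $O(\log N)$ free variables, so they do not decide whether the threshold in Theorem 3.7 can be lowered when the total dimension is fixed.
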